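# EXISTENCE THRESHOLDS FOR SMOOTH BACKFITTING IN LOGISTIC ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

Smooth backfitting fits a logistic additive model by maximizing a kernel smoothed likelihood, without a penalty. We ask how large the number $d$ of covariates can be before the maximizer ceases to exist. A necessary and sufficient condition is given for samples in general position. Thresholds in $d$ are then found for designs with a fixed number of relevant covariates, the others being independent and uniform. For the Nadaraya–Watson estimator with bandwidth $h\to0$, a sharp transition occurs at $\log d=2\kappa_0nh^2$, provided $nh^2\gg\log n$. For the local linear estimator it occurs at $d=\kappa_1n$, provided $nh^4\gg\log n$. The constants solve explicit variational problems, and equal $1$ and $1/2$ when the responses are fair coin tosses. With bandwidths of order $n^{-1/5}$, the first estimator thus admits $\exp(cn^{3/5})$ covariates and the second at most about $n/2$. The order of both thresholds is also determined for smaller bandwidths.

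**1. Introduction.** Let $Y$ be a binary response, let $\mathbf X$ be a covariate vector in $[0,1]^d$, and put $m(\mathbf x)=P(Y=1|\mathbf X=\mathbf x)$. The *logistic additive model* is

$$\log\frac{m(\mathbf x)}{1-m(\mathbf x)}=\eta_0+\eta_1(x_1)+\cdots+\eta_d(x_d).\tag{1}$$

Yu, Park and Mammen [20] fit (1), and other generalized additive models, by maximizing a *smoothed likelihood*, in which each observation is spread over a box by a product kernel. Their method extends the smooth backfitting of Mammen, Linton and Nielsen [15], and has a Nadaraya–Watson and a local linear version. For fixed $d$ both attain the univariate rate, and the second has the oracle bias and variance. Pointing to the least squares simulations of Nielsen and Sperlich [16], they anticipated that the method would also work in very high dimensions. A binary likelihood, however, need not have a maximizer. The question studied here is how many covariates the smoothed likelihood can take before it loses its maximizer.

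For least squares smooth backfitting, finite-sample existence was proved under weak conditions by Jeon and Park [10] and by Hiabu, Mammen and Meyer [8]. The asymptotic theory of smoothed likelihoods in [20] and in Lee, Mammen and Park [14] keeps $d$ fixed. Lee, Park, Mammen and Park [13] treat high-dimensional additive regression by adding a penalty.

For linear logistic regression the question has a well-known answer. Albert and Anderson [1] showed that the maximum likelihood estimator exists exactly when no hyperplane separates the two classes, even weakly. Cover [7] found the threshold $d=n/2$ for random labels. Candès and Sur [4] found the threshold for Gaussian covariates in the presence of a signal; see also Tang and Ye [19] and Chardon, Lerasle and Mourtada [5]. Javanmard and Soltanolkotabi [9] obtained thresholds for the linear separation of Gaussian mixtures under bounded perturbations. These works, which are the closest to ours, concern one parameter per covariate. A kernel estimate has about $1/h$ degrees of freedom per covariate, so they suggest that smooth backfitting breaks down when $d$ is of order $nh$.

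We show that this count is wrong for both estimators. The reason is that a function must have the correct sign on the whole box around each observation in order to drive the smoothed likelihood to its supremum. A local constant fit loses margin through the slope of every component, and the losses add up over the components. A local linear fit loses margin only through curvature.

Suppose that a fixed number of covariates are relevant and the others are independent and uniform. When $nh^2\gg\log n$, the Nadaraya–Watson estimator exists up to $\log d=2\kappa_0nh^2$, far beyond the point where linear logistic regression fails. With a smaller constant, this holds under arbitrary dependence between the covariates. When $nh^4\gg\log n$, the local linear estimator exists up to $d=\kappa_1n$, where $\kappa_1$ is given by the formula of Candès and Sur with additive functions in place of affine ones. Each irrelevant nonparametric component therefore costs just one parameter. When $nh\gg\log n$ but $nh^2\to0$ or $nh^4\to0$, respectively, the thresholds have order $(nh)^2$ and $(nh)^{4/3}$. All these results concern existence. We make no claim about the accuracy of the estimators in such dimensions.

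The proofs borrow several ideas. The link between robust classification and transport of one class to the other appears in Bhagoji, Cullina and Mittal [3]. We truncate likelihood ratios as in the analysis of importance sampling by Chatterjee and Diaconis [6]. The local linear case uses the conic approach of [4], the universality theorem of Oymak and Tropp [17], and a leave-one-covariate-out argument of the kind used by Sur, Chen and Candès [18].

Section 2 defines the estimators and gives the finite-sample criterion. Section 3 states the thresholds, and Section 4 contains the proofs.

**2. The smoothed likelihood and separation.** The observations are $(\mathbf X^i,Y^i)\in[0,1]^d\times\{0,1\}$, $i=1,\dots,n$. We call $y_i=2Y^i-1$ the label of the $i$th observation, and write $y=2Y-1$.

2.1. *The two estimators.* Throughout, $K^0$ is a continuous density that is positive on $(-1,1)$ and zero elsewhere, and $h\in(0,1/2)$ is a common bandwidth. The boundary corrected kernel is

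$$K_h(x,v)=\frac{K^0((x-v)/h)}{\int_0^1K^0((t-v)/h)\,dt},\qquad x,v\in[0,1].$$

For $r\in\{0,1\}$, let $\mathcal P_r$ be the polynomials of degree at most $r$ in one variable. Let $\mathcal F_r$ consist of the tuples $f=(f_1,\dots,f_d)$ of bounded measurable maps $x\mapsto f_j(x;\cdot)$ from $[0,1]$ to $\mathcal P_r$. Put $f(\mathbf x;\mathbf u)=\sum_jf_j(x_j;u_j)$. A tuple is *null* if its entries are a.e. equal to constants with sum zero. Tuples that differ by a null tuple are identified. With $\ell(t)=\log(1+e^{-t})$, the smoothed likelihood is

$$SQ(f)=-\frac1n\sum_{i=1}^n\int\ell\big(y_if(\mathbf x;\mathbf X^i)\big)\prod_{j=1}^dK_h(x_j,X^i_j)\,d\mathbf x.\tag{2}$$

For $r=0$ this is the Nadaraya–Watson criterion of [20], with $f_j(x;u)=\eta_j(x)$. For $r=1$ it is their local linear criterion, with $f_j(x;u)=\eta_{0j}(x)+\eta_j(x)(u-x)/h$. The intercept is absorbed into one component. The norming constraints of [20] only select a representative of $f$.

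2.2. *A criterion for existence.* Let $I^i_j=[X^i_j-h,X^i_j+h]\cap[0,1]$. The *margin* of $f$ at the $i$th observation is

$$\mu_i(f)=\sum_{j=1}^d\operatorname*{ess\,inf}_{x\in I^i_j}\,y_if_j(x;X^i_j).$$

This is the essential infimum of $y_if(\cdot\,;\mathbf X^i)$ over the box $\prod_jI^i_j$. We say that $f$ *separates* if it is not null and $\mu_i(f)\ge0$ for all $i$. It *separates strictly* if $\mu_i(f)>0$ for all $i$.

THEOREM 1 (Existence in finite samples). *Suppose that no $X^i_j$ equals $h$ or $1-h$, and that no two observations differ by exactly $2h$ in any coordinate. Then $SQ$ has a unique maximizer in $\mathcal F_r$ if and only if no $f\in\mathcal F_r$ separates. In that case the maximizer has continuous components.*

If $f$ separates strictly, then $SQ(tf)\to0$ as $t\to\infty$. Since $SQ<0$, there is then no maximizer at all. Note also that a separating tuple still separates when further covariates are added with zero components.

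**3. Asymptotic properties.** Now let the observations be i.i.d., and let $d$ and $h$ depend on $n$. Write $\mathcal E_r$ for the event that $SQ$ has a unique maximizer in $\mathcal F_r$. Write $\mathcal S_r$ for the event that some $f\in\mathcal F_r$ separates strictly. The following conditions are used.

ASSUMPTIONS.

A1. For a constant $c_0>0$, we have $c_0\le m\le1-c_0$, and each $X_j$ has a density that is at least $c_0$ on $[0,1]$.

A2. $h\to0$ as $n\to\infty$.

A3. For a fixed $s$ with $1\le s<d$, the law of $(\mathbf U,Y)$, where $\mathbf U=(X_1,\dots,X_s)$, does not depend on $n$. The vector $\mathbf U$ has a density bounded away from zero and infinity on $[0,1]^s$. The variables $X_{s+1},\dots,X_d$ are i.i.d. uniform and independent of $(\mathbf U,Y)$.

These conditions allow model (1) with $s$ bounded nonzero components, but they do not require the model to be correct. Under A3, let $\mathcal A$ be the space of square integrable additive functions of $\mathbf U$. Let $Z$ be standard normal and independent of $(\mathbf U,Y)$. With $t_\pm=\max(\pm t,0)$, define

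$$\kappa_0=\inf_{\phi\in\mathcal A}E\big(1-y\phi(\mathbf U)\big)_+^2,\qquad\kappa_1=\inf_{\phi\in\mathcal A}E\big(Z-y\phi(\mathbf U)\big)_+^2.\tag{3}$$

Both are positive by Lemma 4 below. Taking $\phi=0$ gives $\kappa_0\le1$ and $\kappa_1\le1/2$. By Jensen's inequality, equality holds when $m\equiv1/2$. For $s=1$, pointwise minimization gives $\kappa_0=4E[m(1-m)]$.

3.1. *The Nadaraya–Watson estimator.* The first part of the next theorem needs neither sparsity nor any restriction on the dependence between covariates.

THEOREM 2 (Exponential threshold). *Assume* A1, A2 *and $nh^2/\log n\to\infty$.*

(i) *There is $c>0$, depending only on $c_0$, such that $P(\mathcal E_0)\to1$ if $\log d\le cnh^2$.*

(ii) *If* A3 *also holds, then*

$$\limsup\frac{\log d}{nh^2}<2\kappa_0\ \Longrightarrow\ P(\mathcal E_0)\to1,\qquad\liminf\frac{\log d}{nh^2}>2\kappa_0\ \Longrightarrow\ P(\mathcal S_0)\to1.$$

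3.2. *The local linear estimator.* Here the location of the threshold does not depend on the bandwidth.

THEOREM 3 (Linear threshold). *Assume* A1–A3 *and $nh^4/\log n\to\infty$. Then*

$$\limsup\frac dn<\kappa_1\ \Longrightarrow\ P(\mathcal E_1)\to1,\qquad\liminf\frac dn>\kappa_1\ \Longrightarrow\ P(\mathcal S_1)\to1.$$

REMARK 1. Both theorems cover the bandwidths $h\sim\delta n^{-1/5}$ of [20]. The thresholds are then $\log d=2\kappa_0\delta^2n^{3/5}$ and $d=\kappa_1n$. Between them, with probability tending to one, the Nadaraya–Watson estimator exists and the local linear one does not.

3.3. *Small bandwidths.* The lower bounds on $h$ in Theorems 2 and 3 are best possible up to their logarithmic factors. Below them, both thresholds are of smaller order than $n$.

THEOREM 4 (Thresholds under strong undersmoothing). *Let $r\in\{0,1\}$. Assume* A1–A3, *$nh/\log n\to\infty$ and $nh^{2r+2}\to0$. Put $d_r=(nh)^{(2r+2)/(2r+1)}$. Then*

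$$d/d_r\to0\ \Longrightarrow\ P(\mathcal E_r)\to1,\qquad d/d_r\to\infty\ \Longrightarrow\ P(\mathcal S_r)\to1.$$

REMARK 2. Table 1 collects the results for $h=n^{-a}$. Every entry is of larger order than the parameter count $nh$. We do not locate the threshold when $nh^{2r+2}$ lies between a constant and a multiple of $\log n$.

TABLE 1. *Critical number of covariates under* A1–A3, *for $h=n^{-a}$*

| | $0<a<1/4$ | $1/4<a<1/2$ | $1/2<a<1$ |
|---|---|---|---|
| Nadaraya–Watson | $e^{(2\kappa_0+o(1))n^{1-2a}}$ | $e^{(2\kappa_0+o(1))n^{1-2a}}$ | order $n^{2(1-a)}$ |
| Local linear | $(\kappa_1+o(1))n$ | order $n^{4(1-a)/3}$ | order $n^{4(1-a)/3}$ |

**4. Proofs and technical details.** We write "w.h.p." for "with probability tending to one," and $|\cdot|$ for Euclidean norms. The constants $c,C>0$ may change from line to line. Outside the proof of Theorem 1, they do not depend on $n$, $d$ or $h$. Under A3 we put $q=d-s$.

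Under A1 the hypothesis of Theorem 1 holds almost surely, so existence amounts to the absence of a separating tuple. We may therefore add uniform covariates when proving existence, and delete covariates when proving strict separation.

The margin $\mu_i$ is superadditive and positively homogeneous. For a smooth additive function $\phi=\sum_j\phi_j$, let $T\phi\in\mathcal F_r$ assign to $x$, in its $j$th component, the Taylor polynomial of $\phi_j$ of degree $r$ at $x$. Then

$$\mu_i(T\phi)\ge y_i\phi(\mathbf X^i)-h^{r+1}\sum_j\|\phi_j^{(r+1)}\|_\infty.\tag{4}$$

For a closed convex cone $\mathcal C\subset[0,\infty)^n$ and a standard normal vector $g$, put

$$\delta(\mathcal C)=E\Big(\max_{w\in\mathcal C,\,|w|\le1}\langle g,w\rangle\Big)^2.$$

The following is a special case of Theorem I in [17].

PROPOSITION 1 (Oymak–Tropp). *Let $\Pi$ be a $q\times n$ matrix with i.i.d. entries from a fixed bounded symmetric law of variance one. Fix $\varepsilon>0$. The following hold uniformly over cones $\mathcal C$ as above with $\delta(\mathcal C)\ge\varepsilon n$. If $q\ge\delta(\mathcal C)+\varepsilon n$, then $\mathcal C\cap\ker\Pi=\{0\}$ w.h.p. If $q\le\delta(\mathcal C)-\varepsilon n$, then $\mathcal C\cap\ker\Pi\ne\{0\}$ w.h.p.*

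LEMMA 1. *Assume* A1, A2 *and $\log(dn)=o(nh)$, and fix $a>0$. There is $c>0$ such that w.h.p., for every $j$, every subinterval of $[0,1]$ of length $ah$ contains at least $cnh$ of the $X^i_j$ with each label.*

PROOF. Partition $[0,1]$ into equal intervals of length between $ah/3$ and $ah/2$. Any interval of length $ah$ contains one of them. Each of the $O(d/h)$ relevant counts is binomial with mean at least $c_0^2anh/3$. Chernoff's bound and a union bound give the claim. $\square$

The next lemma excludes separation for $r=0$. Given positive weights $w_i$, let $\bar w_i$ be $w_i$ divided by the total weight of the observations with label $y_i$. Put $F_j^\pm(t)=\sum_{i:y_i=\pm1}\bar w_i1\{X^i_j\le t\}$.

LEMMA 2. *Let $0<\varepsilon\le1$. Suppose that, in each coordinate, every subinterval of $[0,1]$ of length $\varepsilon h/4$ contains observations with both labels. Suppose also that*

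$$F_j^\pm(t)\le F_j^\mp\big(t+(2-\varepsilon)h\big)\quad\text{for all }t\tag{5}$$

*and all $j$. Then no $f\in\mathcal F_0$ separates.*

PROOF. Fix $j$, and let $Q^\pm$ be the quantile functions of $F_j^\pm$. By (5), $|Q^+(\alpha)-Q^-(\alpha)|\le(2-\varepsilon)h$ for $0<\alpha<1$. Put $\bar Q=(Q^++Q^-)/2$. The windows of radius $h$ around $Q^+(\alpha)$ and $Q^-(\alpha)$ both contain

$$W(\alpha)=[\bar Q(\alpha)-\varepsilon h/2,\ \bar Q(\alpha)+\varepsilon h/2]\cap[0,1].$$

Hence

$$\sum_i\bar w_i\operatorname*{ess\,inf}_{I^i_j}y_if_j\le\int_0^1\Big(\operatorname*{ess\,inf}_{W(\alpha)}f_j-\operatorname*{ess\,sup}_{W(\alpha)}f_j\Big)d\alpha\le0.$$

If all margins are nonnegative, the sum of the left sides over $j$ is nonnegative. So each $f_j$ is a.e. constant on each of its finitely many intervals $W(\alpha)$.

The step function $\bar Q$ starts within $\varepsilon h/4$ of $0$, ends within $\varepsilon h/4$ of $1$, and has jumps of at most $\varepsilon h/4$. Thus the $W(\alpha)$ cover $[0,1]$, and consecutive ones overlap in positive length. Each $f_j$ is therefore constant. The constants sum to zero because both labels occur. $\square$

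We next replace a separating tuple by a piecewise polynomial. Let $\Delta$ be the power of $2$ in $(h/4,h/2]$, and call the intervals $D_k=[(k-1)\Delta,k\Delta)$, $1\le k\le1/\Delta$, *cells*. Let $\mathcal G_r$ be the space of additive functions whose components belong to $\mathcal P_r$ on each cell. Such a component can be written as

$$\phi_j(u)=\pi_j(u)+\sum_{1\le k<1/\Delta}\big[a_{jk}1\{u\ge k\Delta\}+b_{jk}(u-k\Delta)_+/\Delta\big],\tag{6}$$

where $\pi_j\in\mathcal P_r$, and $b_{jk}=0$ if $r=0$. Put $J(\phi)=\sum_{j,k}(|a_{jk}|+|b_{jk}|)$.

LEMMA 3. *Under the conditions of Lemma 1, the following holds w.h.p. If some $f\in\mathcal F_r$ separates, then there is a nonzero $\phi\in\mathcal G_r$ with*

$$y_i\phi(\mathbf X^i)\ge0\ \text{ for all }i,\qquad\sum_iy_i\phi(\mathbf X^i)\ge cnhJ(\phi).\tag{7}$$

PROOF. Let $P_{jk}=\Delta^{-1}\int_{D_k}f_j(x;\cdot)\,dx$, and put $\phi_j=P_{jk}$ on $D_k$. For $k<1/\Delta$ define

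$$H_{jk}(u)=P_{j,k+1}(u)-P_{jk}(u)=a_{jk}+b_{jk}(u-k\Delta)/\Delta,$$

and let $H_{jk}=0$ for the last cell. If $X^i_j\in D_k$, then $I^i_j$ contains $D_k$ and the next cell, if there is one. An essential infimum is at most an average, so

$$\operatorname*{ess\,inf}_{x\in I^i_j}y_if_j(x;X^i_j)\le y_i\phi_j(X^i_j)-\big(y_iH_{jk}(X^i_j)\big)_-.$$

Since $\mu_i(f)\ge0$, the number $y_i\phi(\mathbf X^i)$ is at least the sum of these negative parts over $j$. On the first or the last quarter of $D_k$, the function $H_{jk}$ has constant sign and modulus at least $(|a_{jk}|+|b_{jk}|)/6$. By Lemma 1, that quarter contains $cnh$ observations whose label has the opposite sign. Summing over $i$ gives (7).

Suppose that $\phi=0$. On the product of cells containing $\mathbf X^i$, the function $y_if(\cdot\,;\mathbf X^i)$ is nonnegative and has mean zero, so it vanishes a.e. Hence $f_j(\cdot\,;X^i_j)$ is a.e. constant on the cell containing $X^i_j$. Each cell contains two distinct observations, so $f_j(x;\cdot)=P_{jk}$ a.e. on $D_k$. As $\phi=0$, the tuple $f$ is null, a contradiction. $\square$

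The constants in (3) enter through the following weights. Put $\zeta=1$ if $r=0$ and $\zeta=Z$ if $r=1$. Call $w=w(\mathbf U,y,\zeta)$ *balancing* if $E[yw\phi(\mathbf U)]=0$ for all $\phi\in\mathcal A$.

LEMMA 4. *Assume* A1 *and* A3. *Then $\kappa_r>0$. For each $\varepsilon>0$ there is a balancing $w$, positive and bounded away from zero and infinity, with $E\zeta w>0$ and $(E\zeta w)^2/Ew^2\ge\kappa_r-\varepsilon$.*

PROOF. The space $\mathcal A$ is closed by the density bounds, and

$$E[(\zeta-yt)_+^2|\mathbf U]\ge c_0t^2/2\quad\text{for all real }t.\tag{8}$$

So the infimum in (3) is attained at some $\phi^*$. The first-order condition says that $w^*=(\zeta-y\phi^*)_+$ is balancing. It follows that $E\zeta w^*=Ew^{*2}=\kappa_r$. This is positive, since $w^*>0$ when $\zeta>0$ and $y\phi^*\le0$.

Write $\phi^*=\phi_j^*(X_j)+R$, where $R$ is the sum of the other components. For a.e. $x$, the value $\phi^*_j(x)$ minimizes $t\mapsto E[(\zeta-y(t+R))_+^2|X_j=x]$. Comparing with $t=0$ and using (8) gives $\phi^*_j(x)^2\le C+CE[R^2|X_j=x]$. The right side is bounded, again by the density bounds. Thus $\phi^*$ is bounded.

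For $r=0$, this shows that $w^*$ is bounded. For $r=1$, replace $w^*$ by

$$\min(w^*,L)\,\frac{E[w^*|\mathbf U,y]}{E[\min(w^*,L)|\mathbf U,y]}.$$

This is bounded and balancing, and tends to $w^*$ in $L_2$ as $L\to\infty$. Finally add a small multiple of $|Y-m|$, which is at least $c_0$. It is balancing because $y|Y-m|=Y-m$. $\square$

We now construct weights for the local linear case. Let $\mathcal U\subset\mathbb R^n$ consist of the vectors $(\phi(\mathbf U^i))_i$, where $\phi\in\mathcal G_1$ depends only on the first $s$ coordinates. Let $\Xi$ be the $n\times q$ matrix with entries $\xi_{ij}=\sqrt{12}(X^i_j-1/2)$, $j>s$. Put $\mathcal V=\mathcal U+\operatorname{range}\Xi$ and $\Pi=(y_i\xi_{ij})^T$. Given $(\mathbf U^i,y_i)_{i\le n}$, Proposition 1 applies to $\Pi$.

LEMMA 5. *Under the conditions of Theorem 3, let $q=\lfloor\alpha n\rfloor$ with $0<\alpha<\kappa_1$. Then w.h.p. there is $v\perp\mathcal V$ with $y_iv_i\ge c$ for all $i$ and*

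$$\Big|\sum_iv_i\theta(X^i_j)\Big|\le C\sqrt{n\log n}\tag{9}$$

*for all $j>s$ and all functions $\theta(u)=1\{u\ge k\Delta\}$ and $\theta(u)=(u-k\Delta)_+$, $1\le k<1/\Delta$.*

PROOF. *Step 1. For some constant $M$, w.h.p. there is $w^\circ\in[1/M,1]^n$ with $(y_iw_i^\circ)_i\perp\mathcal V$.*

Choose $\varepsilon>0$ with $\alpha<\kappa_1-4\varepsilon$, and take $w$ from Lemma 4. Put $w_i=w(\mathbf U^i,y_i,g_i)$, where $g$ is an independent standard normal vector. Let $e(\cdot)$ be the vector of an orthonormal basis, under the law of $\mathbf U$, of the functions that define $\mathcal U$. These functions satisfy $\|\phi\|_\infty^2\le Ch^{-1}E\phi^2$, so $|e|^2\le C/h$.

Let $\Gamma=n^{-1}\sum_ie(\mathbf U^i)e(\mathbf U^i)^T$ and $\beta=n^{-1}\sum_iy_iw_ie(\mathbf U^i)$. Then $E\|\Gamma-I\|^2\le C/(nh^2)$. Since $w$ is balancing, $E|\beta|^2\le C/(nh)$. The projection of $(y_iw_i)_i$ onto $\mathcal U$ has coordinates $e(\mathbf U^i)^T\Gamma^{-1}\beta$, and these are uniformly $O_p((nh^2)^{-1/2})$.

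Subtracting this projection changes each $w_i$ by $o_p(1)$, uniformly in $i$. With $M=2\sup w/\inf w$, the resulting vector $\tilde w$ lies w.h.p. in the closed convex cone

$$\mathcal C=\{\omega\in[0,\infty)^n:\ \max_i\omega_i\le M\min_i\omega_i,\ (y_i\omega_i)_i\perp\mathcal U\}.$$

By the law of large numbers, $\langle g,\tilde w\rangle/|\tilde w|\ge\sqrt{(\kappa_1-2\varepsilon)n}$ w.h.p. Integrating over $g$ gives $\delta(\mathcal C)\ge(\kappa_1-3\varepsilon)n$ w.h.p. Proposition 1 yields a nonzero point of $\mathcal C\cap\ker\Pi$, which we rescale to get $w^\circ$.

*Step 2. For some $\tau>0$, w.h.p.*

$$|(u+\Xi\gamma)_G|\ge\tau\sqrt n\,|\gamma|\tag{10}$$

*for all $u\in\mathcal U$, all $\gamma\in\mathbb R^q$ and all sets $G$ of at least $0.9n$ indices.* The subscript denotes restriction to $G$.

Condition on $\mathcal U$. We have $q+\dim\mathcal U\le0.6n$ for large $n$. Since the entries of $\Xi$ are independent, centered and bounded, $\|\Xi\|\le C\sqrt n$ w.h.p. If (10) fails for a unit vector $\gamma$ and $\tau\le1$, then $|u_G|\le(C+1)\sqrt n$. For each $G$, take a $\tau/C$-net of the unit sphere and a $\tau\sqrt n$-net of this ball of vectors $u_G$. They form at most $(C'/\tau)^{0.6n}$ pairs. Failure of (10) forces $|(u+\Xi\gamma)_G|\le3\tau\sqrt n$ for one of these pairs.

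For a fixed unit $\gamma$, the coordinates of $\Xi\gamma$ are independent and log-concave with variance one, so their densities are bounded by an absolute constant. By the formula for the volume of a ball, each pair has probability at most $(C'\tau)^{0.9n}$ when $\tau$ is small. The union bound $2^n(C'/\tau)^{0.6n}(C'\tau)^{0.9n}$ tends to zero for small $\tau$.

*Step 3. Construction of $v$.* Put $\rho=1-1/(2M)$ and

$$\Lambda(z)=\sum_i\Big(\rho\sqrt{1+z_i^2}-y_iz_i\Big),\qquad\sigma(t)=\frac{\rho t}{\sqrt{1+t^2}}.$$

For $z\in\mathcal V$ we may add $\sum_iw_i^\circ y_iz_i=0$, which gives $\Lambda(z)\ge\sum_i|z_i|/(2M)$. Let $\mathcal V^j$ be defined as $\mathcal V$, but without column $j$ of $\Xi$. Then $\Lambda$ has unique minimizers $z$ on $\mathcal V$ and $z^j$ on $\mathcal V^j$. Their $\ell_1$ norms are at most $2Mn$, because $\Lambda(0)\le n$.

Put $v_i=y_i-\sigma(z_i)$ and $v_i^j=y_i-\sigma(z_i^j)$. The first-order conditions give $v\perp\mathcal V$ and $v^j\perp\mathcal V^j$. Also $y_iv_i\ge1-\rho$. Define $v^j=0$ whenever $\Lambda$ has no minimizer on $\mathcal V^j$. Then $v^j$ is always defined, has entries bounded by $2$, and is independent of column $j$.

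Let $t_j=\sum_iv^j_i\xi_{ij}$. By Hoeffding's inequality, w.h.p. for all $j>s$ and all $\theta$,

$$|t_j|\le C\sqrt{n\log n},\qquad\Big|\sum_iv_i^j\Big(\theta(X^i_j)-\int_0^1\theta\Big)\Big|\le C\sqrt{n\log n}.\tag{11}$$

Write $z-z^j=u+\Xi\gamma$ with $u\in\mathcal U$. The orthogonality relations give

$$\sum_i\big(\sigma(z_i)-\sigma(z_i^j)\big)(z_i-z_i^j)=\langle v^j-v,z-z^j\rangle=\gamma_jt_j.$$

Since $0<\sigma'\le1$, the left side is at least $|v-v^j|^2$. At least $0.9n$ indices satisfy $|z_i|,|z^j_i|\le40M$, so by (10) it is also at least $cn\gamma_j^2$. Hence $|\gamma_j|\le|t_j|/(cn)$ and

$$|v-v^j|^2\le t_j^2/(cn)\le C\log n.$$

By the Cauchy–Schwarz inequality, the second bound in (11) therefore holds with $v$ in place of $v^j$. Finally $\sum_iv_i=0$, because $\mathcal U$ contains the constants. This proves (9). $\square$

The last two lemmas are for Theorem 4. The first is a dual form of an inequality of Johnson and Schechtman [11]. We include a short proof by a Riesz product.

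LEMMA 6. *Let $\phi=\sum_j\phi_j(x_j)$ be integrable on $[0,1]^d$. Let $a_j$ be functions on $[0,1]$ with $\int a_j=0$, $|a_j|\le A$ and $\sum_j\int a_j^2\le A^2/2$. Then $\sum_j|\int a_j\phi_j|\le2A\int|\phi|$.*

PROOF. We may assume that $A=1$ and $\int a_j\phi_j\ge0$. The function $u_j=(1-a_j^2)^{1/2}+\sqrt{-1}\,a_j$ has modulus one. Its integral $e_j$ is real and lies in $[1-\int a_j^2,1]$, so any product of distinct $e_j$ is at least $1/2$. Therefore

$$\int|\phi|\ge\operatorname{Im}\int\phi(\mathbf x)\prod_ju_j(x_j)\,d\mathbf x=\sum_j\Big(\prod_{k\ne j}e_k\Big)\int a_j\phi_j\ge\frac12\sum_j\int a_j\phi_j.\qquad\square$$

Put $N_0=n/d_r$, so that $\sqrt n\,h^{r+1}=N_0^{-(r+1/2)}$. Under the conditions of Theorem 4, $N_0\to\infty$. Let $\mathcal B=\{\phi\in\mathcal G_r:\int|\phi|+hJ(\phi)\le1\}$.

LEMMA 7. *Under the conditions of Theorem 4, let $d/d_r\to0$, and let $\epsilon_i$ be independent random signs. Then $E\sup_{\phi\in\mathcal B}|n^{-1}\sum_i\epsilon_i\phi(\mathbf X^i)|\to0$.*

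PROOF. Expand the centered components of $\phi$ in Alpert's [2] orthonormal basis $\psi_{lk}$, with coefficients $c_{jlk}$. At level $l$, where $1\le2^l<1/\Delta$, each dyadic interval of length $2^{-l}$ carries $r+1$ basis functions. They are polynomials of degree at most $r$ on its two halves, are orthogonal to $\mathcal P_r$, and are bounded by $C2^{l/2}$. For $r=1$ we add $\sqrt{12}(u-1/2)$ to level $0$.

At a level $l\ge1$, each step or ramp function in (6) has at most $r+1$ nonzero coefficients. These are bounded by $C2^{-l/2}(2^{-l}/\Delta)^r$. So for $\phi\in\mathcal B$ and $l\ge1$,

$$\sum_{j,k}|c_{jlk}|\le Ch^{-r-1}2^{-l(r+1/2)}=C\sqrt n\,(N_0/2^l)^{r+1/2}.\tag{12}$$

Let $g_{jlk}=n^{-1}\sum_i\epsilon_i\psi_{lk}(X^i_j)$. Since $2^l\log n=o(n)$ and $d\le n$, the inequalities of Rosenthal and Bernstein give $Eg_{jlk}^6\le Cn^{-3}$ and $E\max|g_{jlk}|\le C\sqrt{\log n/n}$.

Put $N=\sqrt{N_0n/d}$, so that $N_0/N=dN/n=\sqrt{d/d_r}\to0$. Let $\tau_l=0$ if $2^l\le N$, and $\tau_l=n^{-1/2}(2^l/N)^{1/3}$ otherwise. Define $a_j=\sum_{l,k}g_{jlk}1\{|g_{jlk}|>\tau_l\}\psi_{lk}$. Then

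$$E\max_j\|a_j\|_\infty\le C\sqrt{\frac{\log n}{nh}},\qquad E\sum_j\int a_j^2\le\frac{Cd}n\sum_l2^l\min\{1,(N/2^l)^{4/3}\}\le\frac{CdN}n.$$

Both bounds tend to zero. Now

$$\Big|\frac1n\sum_i\epsilon_i\phi(\mathbf X^i)\Big|\le\Big|\frac1n\sum_i\epsilon_i\Big|\int|\phi|+\sum_j\Big|\int a_j\phi_j\Big|+\sum_l\tau_l\sum_{j,k}|c_{jlk}|.$$

The expected supremum over $\mathcal B$ of the first term is at most $n^{-1/2}$. That of the second tends to zero by Lemma 6. By (12), the third term is at most $C(N_0/N)^{r+1/2}$. $\square$

PROOF OF THEOREM 1. Adding a separating tuple never decreases $SQ$, so separation excludes a unique maximizer. Suppose now that no tuple separates. Constants in this proof may depend on the data, and $|P|$ is the norm of the coefficient vector of a polynomial $P$. We claim that

$$\sum_iK_h(x,X^i_j)\big(y_iP(X^i_j)\big)_-\ge c|P|\quad\text{for all }j,\ x\in[0,1],\ P\in\mathcal P_r.\tag{13}$$

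By compactness it suffices to show that the left side is positive for $P\ne0$. Suppose it vanishes at $x$. By the hypothesis on the data, there is a short interval in $[0,1]$, with endpoint $x$, on which no further kernel $K_h(\cdot,X^i_j)$ becomes positive. Let $f_j=P$ on this interval and $f_j=0$ elsewhere, and let the other components vanish. This tuple separates, a contradiction.

For $\varepsilon>0$, let $f^\varepsilon$ minimize $-SQ(f)+\varepsilon\sum_j\int|f_j|^2$ over square integrable tuples. It exists because the functional is convex, continuous and coercive. It is orthogonal to the null tuples. Let $\mathbf V^i$ have density $\prod_jK_h(x_j,X^i_j)$, and put $R_{ij}=\sum_{k\ne j}f_k^\varepsilon(V^i_k;X^i_k)$. With the other components fixed, the functional equals $\int\Psi_x(f_j(x;\cdot))\,dx$ plus a constant, where

$$\Psi_x(P)=\frac1n\sum_iK_h(x,X^i_j)\,E\ell\big(y_i[P(X^i_j)+R_{ij}]\big)+\varepsilon|P|^2.$$

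Thus $\Psi_x(f_j^\varepsilon(x;\cdot))\le\Psi_x(0)$ for a.e. $x$. From $t_-\le\ell(t)\le1+|t|$ and (13) we obtain, uniformly in $\varepsilon$,

$$\|f^\varepsilon\|_\infty\le C(1+\|f^\varepsilon\|_1).\tag{14}$$

Suppose that $\|f^\varepsilon\|_1\to\infty$ along a sequence $\varepsilon\to0$. By (14), a subsequence of $g^\varepsilon=f^\varepsilon/\|f^\varepsilon\|_1$ converges weakly in $L_2$ to a bounded tuple $g$. Since $SQ(f^\varepsilon)\ge SQ(0)$, we have $E(y_ig^\varepsilon(\mathbf V^i;\mathbf X^i))_-\to0$. Weak lower semicontinuity gives $\mu_i(g)\ge0$ for all $i$. So $g$ is null. It is also orthogonal to the null tuples, and hence zero.

It follows that $Eg_j^\varepsilon(V^i_j;X^i_j)\to0$ for all $i,j$. Using $|t|=t+2t_-$, we get $E|g^\varepsilon(\mathbf V^i;\mathbf X^i)|\to0$. The coordinates of $\mathbf V^i$ are independent, so conditioning on $V^i_j$ gives $E|g_j^\varepsilon(V^i_j;X^i_j)|\to0$. Summing over $i$ and using (13) gives $\|g^\varepsilon\|_1\to0$, a contradiction.

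Therefore $f^\varepsilon$ stays uniformly bounded as $\varepsilon\to0$. Any weak limit point maximizes $SQ$, by weak lower semicontinuity of $-SQ$. By strict convexity of $\ell$, the difference of two maximizers has all margins zero, so it is null. Finally, form $\Psi_x$ from the maximizer, with $\varepsilon=0$. It is jointly continuous in $(x,P)$. By (13) it is strictly convex in $P$, and coercive uniformly in $x$. Its minimizer is thus continuous in $x$, and agrees a.e. with the $j$th component of the maximizer. $\square$

PROOF OF THEOREM 2. *Existence.* Here $\log(dn)=O(nh^2)=o(nh)$. By Lemmas 1 and 2, it suffices to find weights satisfying (5).

Let $w(\mathbf X,y)$ be positive and bounded away from zero and infinity, and put $w_i=w(\mathbf X^i,y_i)$. Suppose that $E[yw|X_j]=0$. Then the population versions of $F^+_j$ and $F^-_j$ are the same distribution function $F$, which has a density at least $c'>0$. Apply Hoeffding's inequality to the numerators and denominators of $F_j^\pm$. Except with probability $Ch^{-1}e^{-cnh^2}$, we get $|F_j^\pm-F|\le c'h/8$ on a grid of mesh $h/4$. Every interval $[t,t+h]\subset[0,1]$ contains two consecutive grid points. So (5) holds for this $j$ with $\varepsilon=1$, and hence with any $\varepsilon\le1$. Taking $w=|Y-m(\mathbf X)|$ and a union bound over $j$ proves (i).

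For (ii), take a small $\varepsilon$ and the weight $w$ of Lemma 4. The preceding argument covers $j\le s$. For $j>s$, condition on $(\mathbf U^i,y_i)_{i\le n}$. It suffices to check that

$$F_j^\pm(t)\le F_j^\mp\big(t+(2-2\varepsilon)h\big)$$

at the points $t\ge0$ of a grid of mesh $\varepsilon h$ with $t+(2-2\varepsilon)h\le1$. The difference of the two sides has mean $-(2-2\varepsilon)h$. By Hoeffding's inequality, each such condition fails with probability at most $\exp\{-8(1-\varepsilon)^2h^2/\sum_i\bar w_i^2\}$. Since $Eyw=0$,

$$n\sum_i\bar w_i^2\ \xrightarrow{p}\ 4Ew^2/(Ew)^2\le4/(\kappa_0-\varepsilon).$$

So the total failure probability is at most $Cdh^{-1}\exp\{-2(1-\varepsilon)^2(\kappa_0-2\varepsilon)nh^2\}+o(1)$. This tends to zero if $\varepsilon$ is small enough.

*Strict separation.* Fix a small $\varepsilon>0$. Choose $\phi\in\mathcal A$ with polynomial components and $E(1-y\phi)_+^2<\kappa_0+\varepsilon$. Put $w_i=(1-y_i\phi(\mathbf U^i))_+$. Condition on $(\mathbf U^i,y_i)_{i\le n}$, and assume that $\sum_iw_i^2\le(\kappa_0+\varepsilon)n$, which holds w.h.p.

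Let $\chi(u)=\operatorname{sign}(u-1/2)$ and $\vartheta=2(1+\varepsilon)h$. For $j>s$ put

$$L_j=\prod_i\big(1+\vartheta w_iy_i\chi(X^i_j)\big),\qquad\mu_{ij}=\operatorname*{ess\,inf}_{I^i_j}y_i\chi.$$

For large $n$, $L_j$ is the density of a product probability measure $Q$ for the $j$th column. We have $\mu_{ij}=-1$ if $|X^i_j-1/2|<h$, and $\mu_{ij}=y_i\chi(X^i_j)$ otherwise. Hence

$$E_Q\mu_{ij}=\vartheta w_i(1-2h)-2h,\qquad E_Q\log L_j=\tfrac12\vartheta^2\sum_iw_i^2+O(nh^4).$$

Define $B$ by $\log B=[2(1+\varepsilon)^2(\kappa_0+\varepsilon)+\varepsilon]nh^2$. The summands of $\log L_j$ are $O(h)$, so Hoeffding's inequality gives $Q(L_j>B)\le e^{-cnh^2}\le h^2$. With $\lambda_j=L_j1\{L_j\le B\}$, it follows that

$$E\lambda_j\mu_{ij}\ge\vartheta w_i-2h-Ch^2,\qquad E(\lambda_j\mu_{ij})^2\le B.$$

If $\varepsilon$ is small, then $q\ge Be^{\varepsilon nh^2}$ for large $n$. By Chebyshev's inequality, except with probability $nB/(qh^4)\to0$,

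$$q^{-1}\sum_{j>s}\lambda_j\mu_{ij}\ge\vartheta w_i-2h-Ch^2\quad\text{for all }i.$$

Let $f$ have the components of $\vartheta T\phi$ for $j\le s$, and $f_j=q^{-1}\lambda_j\chi$ for $j>s$. Since $y_i\phi(\mathbf U^i)+w_i\ge1$, (4) gives

$$\mu_i(f)\ge\vartheta-2h-Ch^2=2\varepsilon h-Ch^2>0$$

for large $n$. $\square$

PROOF OF THEOREM 3. *Existence.* We may assume that $q=\lfloor\alpha n\rfloor$ with $0<\alpha<\kappa_1$. Suppose that some tuple separates. Take $\phi$ from Lemma 3 and $v$ from Lemma 5. The components with $j\le s$ and the polynomials $\pi_j$ in (6) contribute nothing to $\sum_iv_i\phi(\mathbf X^i)$, because $v\perp\mathcal V$. So (7) and (9) give

$$cnhJ(\phi)\le\sum_iv_i\phi(\mathbf X^i)\le Ch^{-1}\sqrt{n\log n}\,J(\phi).$$

As $nh^4/\log n\to\infty$, this forces $J(\phi)=0$, so $\phi$ is affine. The middle sum is then zero, and its terms $v_i\phi(\mathbf X^i)$ are nonnegative. Thus $\phi$ vanishes at all $n>d$ observations. Almost surely this implies $\phi=0$, a contradiction.

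*Strict separation.* We may assume that $q=\lfloor\alpha n\rfloor$ with $\kappa_1<\alpha<1$. Choose $\phi\in\mathcal A$ with polynomial components, and $\tau>0$, such that $\alpha'=E(Z-y\phi+\tau)_+^2<\alpha$. Put $b_i=y_i\phi(\mathbf U^i)-\tau$ and

$$\mathcal C=\{w\in[0,\infty)^n:\langle w,b\rangle\le0\}.$$

For $w\in\mathcal C$ with $|w|\le1$ we have $\langle g,w\rangle\le\langle g-b,w\rangle\le|(g-b)_+|$. So $\delta(\mathcal C)\le(\alpha'+o_p(1))n$. On the other hand, the weights $w_i=w(\mathbf U^i,y_i,g_i)$ from Lemma 4 satisfy $n^{-1}\sum_iw_ib_i\to-\tau Ew<0$ in probability. They lie in $\mathcal C$ w.h.p., which gives $\delta(\mathcal C)\ge\kappa_1n/2$ w.h.p.

By Proposition 1, $\mathcal C\cap\ker\Pi=\{0\}$ w.h.p. Then the function

$$\langle w,b\rangle_++|\Pi w|=\max_{0\le t\le1,\ |\gamma|\le1}\langle w,tb+\Pi^T\gamma\rangle$$

has a positive minimum over the probability simplex. By the minimax theorem, there are $t\ge0$ and $\gamma$ for which all coordinates of $tb+\Pi^T\gamma$ are positive. Let $\tilde\phi=t\phi+\sqrt{12}\sum_{j>s}\gamma_j(x_j-1/2)$. Affine components contribute no error in (4), so

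$$\mu_i(T\tilde\phi)\ge t(b_i+\tau-Ch^2)+(\Pi^T\gamma)_i.$$

This is positive for all $i$ once $Ch^2\le\tau$. $\square$

PROOF OF THEOREM 4. *Existence.* We combine Lemma 7 with the symmetrization and contraction inequalities ([12], Lemma 6.3 and Theorem 4.12). They show that the sample means of $y\phi(\mathbf X)$ and of $(y\phi(\mathbf X))_-$ differ from their expectations by $o_p(1)$, uniformly over $\mathcal B$.

Suppose that some tuple separates. Scale the function $\phi$ of Lemma 3 so that $\int|\phi|+hJ(\phi)=1$. By A1 and A3, $E(y\phi)_-\ge c\int|\phi|$. So the first part of (7) gives $\int|\phi|=o_p(1)$. The second part then gives $hJ(\phi)\le C\int|\phi|+o_p(1)=o_p(1)$. These bounds contradict the scaling, so w.h.p. no tuple separates.

*Strict separation.* We may assume that $d\le n^2$. Let $N=\lfloor c_1N_0\rfloor$, where $c_1>0$ is chosen below. Then $N\to\infty$, $qN/n\to\infty$ and $n/(N\log n)\to\infty$. Fix a smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For $j>s$ and $1\le k\le N$ put

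$$A_{jk}=\{i:k-1\le NX^i_j<k\},\qquad\zeta_{ij}=\psi(NX^i_j-k+1)\ \text{ for }i\in A_{jk}.$$

Condition on the labels and on the sets $A_{jk}$. W.h.p. all these sets have at most $2n/N$ elements. The $\zeta_{ij}$ are conditionally i.i.d. and bounded, with mean zero and variance one. For $w\in\mathbb R^n$ define

$$W(w)=\sum_{j,k}\Big|\sum_{i\in A_{jk}}w_iy_i\zeta_{ij}\Big|,\qquad\|w\|_*=\sum_{j,k}|w_{A_{jk}}|\ge q\sqrt{\frac N{2n}}\sum_i|w_i|.$$

Comparing second and fourth moments of each summand gives $EW(w)\ge c\|w\|_*$, where $c$ depends only on $\psi$.

The summands of $W$ are conditionally independent. Let $\epsilon_{jk}$ be independent random signs, and put $b_i=y_i\sum_{j,k}\epsilon_{jk}\zeta_{ij}1\{i\in A_{jk}\}$. Symmetrization and contraction give

$$E\sup_{\|w\|_*\le1}|W(w)-EW(w)|\le4E\sup_{\|w\|_*\le1}|\langle w,b\rangle|\le\frac4qE\max_{j,k}|b_{A_{jk}}|.\tag{15}$$

The last step uses $\langle w,b\rangle=q^{-1}\sum_{j,k}\langle w_{A_{jk}},b_{A_{jk}}\rangle$. Given the signs, the $b_i$ are independent, and each is a sum of $q$ independent, centered, bounded variables. So $E\exp\{b_i^2/(Cq)\}\le2$, and

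$$E\max_{j,k}|b_{A_{jk}}|^2\le Cq\big(n/N+\log(qN)\big)\le Cqn/N.$$

Thus (15) is at most $C\sqrt{n/(qN)}$, which tends to zero. Consequently, w.h.p. $W(w)\ge cq\sqrt{N/n}$ on the whole probability simplex, with $c$ depending only on $\psi$.

By the minimax theorem, there are $\theta_{jk}\in[-1,1]$ such that the additive function with components $\phi_j(u)=\sum_k\theta_{jk}\psi(Nu-k+1)$, $j>s$, satisfies $y_i\phi(\mathbf X^i)\ge cq\sqrt{N/n}$ for all $i$. By (4),

$$\mu_i(T\phi)\ge q\Big[c\sqrt{N/n}-\|\psi^{(r+1)}\|_\infty(hN)^{r+1}\Big]\ge q\sqrt{N/n}\,\Big[c-\|\psi^{(r+1)}\|_\infty c_1^{r+1/2}\Big].$$

This is positive when $c_1$ is small enough. $\square$
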